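# Scheduling advertisements with release dates and deadlines up to a polylogarithmic shortfall

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MAXSPACE family of problems, an ad of size $s_i$ must be shown in $w_i$ distinct slots between its release date and its deadline, and the ads shown in a slot must fit in it. Deciding whether a given set of ads can be served is strongly NP-hard. We show that such a set can be served up to a small additive error, for any number $K$ of slots. Suppose that the ads admit a schedule, even a fractional one. Then a deterministic algorithm, polynomial in $K$ and the input size, finds a schedule that respects all slot sizes, release dates and deadlines, and misses only $O(\log^3 K)$ copies of each ad. If every ad may use every slot, it misses $O(\log K)$ copies. These bounds do not depend on the number of ads, their sizes or their frequencies.

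It follows that every point of a 0/1 knapsack polytope, in any dimension, is within $O((\log k)/k)$ in each coordinate of an average of $k$ vertices. We also give a $(1-O(\log^3 K)/w_{\min})$-approximation for the variant of MAXSPACE-RDV in which a partly served ad pays for the copies it receives. When time intervals are replaced by arbitrary sets of slots, missing at most $c\sqrt K$ copies of each ad is NP-hard for some constant $c>0$.

**keywords:** Approximation Algorithm, Additive Approximation, Scheduling of Advertisements, MAXSPACE, Knapsack Polytope.

## 1 Introduction

A publisher who accepts an advertising campaign promises to display it a certain number of times between two dates. A banner cannot be stretched, and an ad for an event is useless once the event is over. On the other hand, a large campaign that receives slightly fewer displays than agreed is still almost fully served. It is therefore natural to keep sizes and dates exact and to ask how many displays an efficient algorithm has to give up.

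We use the model of Adler, Gibbons and Matias [1], as extended by da Silva, Pedrosa and Schouery [7]. There are ads $A_1,\dots,A_n$ and slots $1,\dots,K$. Slot $t$ has size $L_t$; in [1, 7] these sizes are all equal. Ad $A_i$ has a *size* $s_i>0$, a *value* $v_i\ge 0$ per copy, a *release date* $r_i$ and a *deadline* $d_i$. Its *window* is $W_i=\{r_i,\dots,d_i\}$, and its *frequency* is an integer $w_i$ with $1\le w_i\le |W_i|$.

A *pattern* for slot $t$ is a set of ads whose windows contain $t$ and whose total size is at most $L_t$. A *schedule* chooses one pattern for each slot. If it shows $A_i$ in $c_i$ slots, then the *shortfall* of $A_i$ is $\max\{0,w_i-c_i\}$. Copies in excess of $w_i$ can always be deleted. A schedule is *complete* if every shortfall is zero.

In MAXSPACE-RDV, an ad with shortfall zero pays $v_iw_i$, any other ad pays nothing, and the total payment is maximized. MAXSPACE-R is the case with $v_i=s_i$ and $d_i=K$, and MAXSPACE also has $r_i=1$. In MINSPACE, one asks for the least common slot size that allows a complete schedule. All of these problems contain the same task: given the ads that were accepted, put their copies into the slots. This task is our subject. It is strongly NP-hard, since it includes Bin Packing.

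### 1.1 Previous Works

Constant factors for MAXSPACE were obtained by Dawande, Kumar and Sriskandarajah [9] and by Freund and Naor [16]. Gálvez, Oliva and Verdugo [17] reached $1/2-\varepsilon$, also with arbitrary values, and gave an approximation scheme under resource augmentation. Dean and Goemans [10] gave a $4/3$-approximation for MINSPACE.

Da Silva, Pedrosa and Schouery [7] gave a $1/9$-approximation for MAXSPACE-R and a PTAS for MAXSPACE-RDV with constant $K$. Their rounding discards up to $2^{2^K}2^K$ ads, and they leave unbounded $K$ for future work. Sarpatwar, Schieber and Shachnai [23] obtained constant factors with windows when frequencies are small relative to the windows, or when values equal sizes. Da Silva and Schouery [8] studied heuristics for a model in which the number of copies of an ad may vary.

Three bounds on the shortfall follow from known methods.

- A basic solution of the configuration linear program gives shortfall $O(n)$.
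- Sampling one pattern per slot independently from that program gives $O(\sqrt{w_i\log n})$.
- With equal slots and no dates, one can treat the copies of an ad as a group and apply the algorithm of Doron-Arad, Kulik and Shachnai [12] for bin packing with a partition matroid. Discarding the surplus bins gives $O(K/(\log\log K)^{1/17})$.

The last setting is also known as cutting stock with binary patterns, and its linear program is very accurate in experiments [5]. We know of no earlier polylogarithmic bound on the shortfall with release dates and deadlines.

If each displayed copy is paid, up to the frequency, then independent sampling gives the ratio $1-1/e$ [15]. It improves to $1-O(1/\sqrt{w_{\min}})$, where $w_{\min}$ is the least frequency, as in maximum multi-coverage [3].

### 1.2 Our results

A *fractional schedule* chooses a probability distribution over the patterns of each slot. It is complete if each ad $A_i$ has at least $w_i$ copies in expectation. As in [7], running times are polynomial in $K$ and the input size. All our algorithms are deterministic.

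Suppose that a complete fractional schedule exists. We find a schedule in which **every ad has shortfall $O(\log^3K)$** (Theorem 1). Alternatively, the shortfall of $A_i$ can be bounded by $O(\lambda_i^3\log^2\lambda_i)$, where $\lambda_i=2+\log|W_i|$. This bound depends only on the length of that ad's own window. If every ad may use every slot, the shortfall is $O(\log K)$.

The last case is a statement about knapsack polytopes. Sampling approximates a point of a 0/1 polytope in dimension $n$ by an average of $k$ vertices, with error $O(\sqrt{(\log n)/k})$ in each coordinate [2]. For knapsack polytopes we obtain $O((\log k)/k)$ in every dimension (Corollary 1). This is optimal up to the logarithm.

We then let the algorithm decide which ads to show. If each copy of $A_i$, up to $w_i$ copies, pays $v_i$, we obtain the ratio $1-O(\log^3K)/w_{\min}$ (Theorem 2). Finally, some structure on the windows is necessary. With arbitrary sets of allowed slots, achieving shortfall $c\sqrt K$ is NP-hard (Theorem 3).

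These guarantees are meant for large campaigns, and they say nothing about an ad whose frequency is below the stated shortfall. We do not give an approximation for the all-or-nothing objective of MAXSPACE-RDV.

The main difficulty is that there may be far more ads than slots, so we cannot afford one linear constraint per ad. We also cannot freely replace an ad by a smaller one, because the smaller one may already be in the slot. Our solution is to split each pattern into a *head* and a *tail*. Few ads occur in heads, and each of them gets its own constraint. Each tail is treated as a single item, and tails of similar total size are averaged. The split ensures that no ad is among the largest ads of many tails. Deleting the largest ads of each average is then cheap for every ad, and it frees enough room to round the rest.

The other ingredients are adapted from earlier work. We use linear grouping [14], repeated passage to basic solutions [19], and the rounding of fractional assignments with one spare item [20, 24]. Evicting items from patterns to make room for smaller ones also appears in [12]. To handle windows, we use Bohus's argument for the discrepancy of permutations [4]; permutation discrepancy was connected to bin packing in [13]. We round one binary digit at a time, as in [21].

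Section 2 computes a fractional schedule. Section 3 rounds it when all ads may use all slots, and Section 4 treats windows. Section 5 considers values, Section 6 gives the lower bound, and Section 7 lists open questions.

## 2 An algorithm for the fractional problem

We identify $A_i$ with $i$ and assume $s_1\ge\dots\ge s_n$. For a set $P$ of ads, let $s(P)=\sum_{i\in P}s_i$. Logarithms are in base 2. From now on, $W_i$ may be any set of slots unless we say that it is an interval.

We write a fractional schedule as a list of *entries*. An entry $e$ has a slot, a pattern $P_e$ for that slot, and a weight $x_e>0$. The weights in each slot sum to 1, and patterns may repeat. The *count* of ad $i$ and the *value* of the fractional schedule are
$$a_i=\sum_{e:\,i\in P_e}x_e\qquad\text{and}\qquad \sum_i v_i\min\{a_i,w_i\}.$$
Let $\mathrm{LP}$ be the largest value of a fractional schedule, and let $v_{\max}=\max_i v_i$.

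An *$R$-plan* is a fractional schedule with exactly $R$ entries per slot, each of weight $1/R$. Thus a 1-plan is a schedule. The next lemma is a standard use of online gradient descent [25].

**Lemma 1.** *One can compute in polynomial time a $2^b$-plan, with $2^b=O(n^2K^4)$, whose value is at least $\mathrm{LP}-v_{\max}/K$.*

*Proof.* Let $h$ be the least power of two with $h\ge 2nK^2$, and let $R=h^2$. We run $R$ rounds, starting with $\pi^1_i=0$ for all $i$.

In round $\tau$, choose for each slot a pattern $P$ that maximizes $\sum_{i\in P}v_i\pi_i^\tau$ within a factor $1-1/h$, using the FPTAS for Knapsack [18]. Let $c_i^\tau$ be the number of chosen patterns that contain $i$. Let $\pi_i^{\tau+1}$ be the point of $[0,1]$ closest to $\pi_i^\tau-(c_i^\tau-w_i)/(Kh)$. The plan consists of all chosen patterns, so $a_i$ is the average of the numbers $c_i^\tau$.

Fix $i$ and $\pi\in\{0,1\}$. Since $|c_i^\tau-w_i|\le K$,
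$$(\pi_i^{\tau+1}-\pi)^2\le(\pi_i^\tau-\pi)^2-\frac{2(\pi_i^\tau-\pi)(c_i^\tau-w_i)}{Kh}+\frac1{h^2}.$$
Summing over $\tau$ gives $\sum_\tau(\pi_i^\tau-\pi)(c_i^\tau-w_i)\le Kh$. Using both choices of $\pi$, we get
$$\min\{a_i,w_i\}\ge\frac1R\sum_\tau\bigl((1-\pi_i^\tau)w_i+\pi_i^\tau c_i^\tau\bigr)-\frac Kh .$$

Let $a^*$ be the counts of an optimal fractional schedule. In every round, $\sum_iv_i\pi_i^\tau c_i^\tau\ge(1-1/h)\sum_iv_i\pi_i^\tau a_i^*$. Also, $(1-\pi_i^\tau)w_i+\pi_i^\tau a_i^*\ge\min\{a_i^*,w_i\}$. Hence the plan has value at least $(1-1/h)\mathrm{LP}-nKv_{\max}/h$. The lemma follows from $\mathrm{LP}\le nKv_{\max}$. ∎

## 3 A logarithmic rounding for a common window

In this section, every ad may use every slot. The slot sizes are arbitrary nonnegative numbers.

Consider a fractional schedule. A slot is *active* if it has at least two entries, and its entries are then also called active. Let $N$ be the number of active entries. We show how to halve $N$ while decreasing each count by at most a constant. Only active slots are modified. Let $\alpha_i$ be the total weight of the active entries that contain $i$. Until Lemma 6, we assume $N\ge16$.

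### 3.1 Heads and tails

Algorithm 1 partitions each active pattern $P_e$ into a head $H_e$ and a tail $F_e$. During its execution, entry $e$ is *open* as long as $x_e|F_e|<16$.

> **Algorithm 1** (Split).
>
> 1. Set $H_e=F_e=\emptyset$ for every active entry $e$.
> 2. For $i=1,\dots,n$, let $O$ be the set of open active entries whose patterns contain $i$.
>    - If $O$ has weight less than 136, call $i$ *soft*. Add $i$ to the tail of every active entry that contains it.
>    - Otherwise, call $i$ *hard*. Choose $O'\subseteq O$ with weight in $[136,137)$. Add $i$ to the tails of the entries in $O'$, and to the heads of all other active entries that contain it.

The set $O'$ exists because weights are at most 1. We say that $i$ is *exposed* in $e$ if it was added to $F_e$ while $e$ was open. A soft ad is exposed in entries of total weight less than 136.

The copies of a hard ad that are placed in tails serve only to reserve space. We will not count them as delivered.

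**Lemma 2.** *There are at most $N/8$ hard ads, and only hard ads occur in heads. The entries whose heads contain a hard ad $i$ have total weight at least $\alpha_i-137$.*

*Proof.* If $k\ge1$ ads are exposed in $e$, then $x_e(k-1)<16$, so $x_ek<17$. Thus the sum of $x_e$ over all pairs $(i,e)$ with $i$ exposed in $e$ is at most $17N$. Each hard ad contributes at least 136 to this sum, so there are at most $17N/136=N/8$ hard ads. The other claims follow from the construction. ∎

### 3.2 Averaging and shifting the tails

Sort the active entries by non-increasing $s(F_e)$. Divide them into *groups* $G_1,G_2,\dots$ of 16 consecutive entries, where the last group may be smaller. There are $\lceil N/16\rceil\le N/8$ groups. Let $M_g\le16$ be the weight of $G_g$, and define its average tail $\bar y^g\in[0,1]^n$ by
$$\bar y_i^g=\frac1{M_g}\sum_{e\in G_g:\ i\in F_e}x_e .$$

Let $k_g$ be the least index with $\bar y_1^g+\dots+\bar y_{k_g}^g\ge1$, or let $k_g=n$ if there is none. Obtain $y^g$ from $\bar y^g$ by setting coordinates $1,\dots,k_g$ to zero. Also let $y^0=0$.

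For $y\in[0,1]^n$, define
$$\sigma(y)=\sum_i s_iy_i+\max\{s_i: y_i>0\},$$
with $\sigma(0)=0$. This is the space that we will need to round $y$.

Next, lay the sorted entries consecutively on a line, starting at 0. Entry $e$ occupies an interval of length $x_e$ that is closed on the left and open on the right. Give a point $z$ of these intervals the *label* $g$ if $z+16$ belongs to an entry of $G_g$. Give it label 0 if $z+16$ is beyond the last entry.

Cut each entry into *pieces* on which the label is constant. A piece inherits the slot and the head of its entry, and its weight is its length. We think of a piece with label $g$ as having the fractional tail $y^g$.

**Lemma 3.** *The following hold.*

*(a) If a piece of entry $e$ has label $g$, then $\sigma(y^g)\le s(F_e)$.*

*(b) Let $M_g'$ be the total weight of the pieces with label $g$. Every soft ad $i$ satisfies $\sum_{g\ge1}M_g'y_i^g\ge\alpha_i-152$.*

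*Proof.* (a) Assume $y^g\ne0$, as otherwise there is nothing to prove. The coordinates of $\bar y^g$ that were set to zero sum to at least 1. Each of them belongs to an ad at least as large as every ad in the support of $y^g$. Therefore
$$\sigma(y^g)\le\sum_is_i\bar y_i^g\le\max_{e'\in G_g}s(F_{e'}).$$
Let $z$ be a point of the piece. The interval occupied by $G_g$ contains $z+16$ and has length at most 16, so it starts after $z$. Hence every entry of $G_g$ comes after $e$ in the sorted order, and (a) follows.

(b) A soft ad occurs only in tails, so $\sum_gM_g\bar y_i^g=\alpha_i$.

Suppose that $i\le k_g$ and $i\in F_e$ for some $e\in G_g$. We claim that $i$ is exposed in $e$. Otherwise, $e$ was not open when $i$ was considered, so
$$x_e\,|F_e\cap\{1,\dots,i-1\}|\ge16\ge M_g .$$
This gives $\bar y_1^g+\dots+\bar y_{i-1}^g\ge1$, which contradicts $i\le k_g$.

Thus only exposed copies are lost when coordinates are set to zero, and $\sum_gM_gy_i^g\ge\alpha_i-136$.

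Finally, $M_g'$ is the length of the part of the interval of $G_g$ that lies in $[16,\infty)$. So $M'_g\le M_g$ and $\sum_{g\ge1}(M_g-M_g')\le16$. Since $y_i^g\le1$, (b) follows. ∎

### 3.3 Rounding the tails

We turn fractional tails into sets by a weighted form of the forest argument of [20].

**Lemma 4.** *Given weights $x_p\in(0,1]$ and vectors $u^p\in[0,1]^n$, one can compute in polynomial time sets $F'_p$ such that $s(F'_p)\le\sigma(u^p)$ for every $p$ and*
$$\sum_{p:\ i\in F'_p}x_p\ \ge\ \sum_px_pu_i^p-1\qquad\text{for every ad } i.$$

*Proof.* Consider the bipartite graph with an edge between $p$ and $i$ whenever $0<u_i^p<1$. If it has a cycle, alternately increase and decrease the quantities $x_ps_iu_i^p$ along the cycle by a common amount, until some coordinate reaches 0 or 1. This preserves $\sum_is_iu_i^p$ for every $p$ and $\sum_px_pu_i^p$ for every $i$. It does not enlarge the support of any vector. Repeat until the graph is a forest, and root each tree arbitrarily.

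For each remaining edge, round $u_i^p$ up if $i$ is the parent of $p$, and down otherwise. Let $F_p'$ be the support of the resulting 0/1 vector.

Each $p$ has at most one parent, so at most one coordinate of $u^p$ is rounded up. This gives the size bound. Each ad has at most one parent, so it is rounded down in at most one vector and loses at most 1. ∎

Algorithm 2 puts these steps together.

> **Algorithm 2** (Reduce).
>
> 1. Run Split, and construct the vectors $y^g$ and the pieces.
> 2. Replace the weights of the pieces by a basic nonnegative solution of the equations that preserve:
>    - the total weight of each active slot;
>    - for each hard ad, the total weight of the pieces whose heads contain it;
>    - for each $g\ge1$, the total weight of the pieces with label $g$.
> 3. Discard the pieces of weight zero. Apply Lemma 4 to the others, with $u^p=y^g$ for a piece $p$ with label $g$.
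> 4. Replace the active entries by the remaining pieces. The pattern of piece $p$ is the union of its head and $F_p'$.

**Lemma 5.** *Algorithm 2 returns a fractional schedule with at most $N/2$ active entries. Each count decreases by at most 153.*

*Proof.* Consider a piece $p$ of entry $e$. By Lemmas 3(a) and 4, its pattern has size at most $s(H_e)+s(F_e)=s(P_e)$. So it fits in the slot of $e$. The weights in each slot still sum to 1.

Let $m$ be the number of active slots. The system of Step 2 is satisfied by the original weights of the pieces, and it has at most $m+N/8+N/8$ equations. Thus at most $m+N/4$ pieces remain. If slot $t$ keeps $n_t\ge1$ pieces, then $\sum_t(n_t-1)\le N/4$. Since $n_t\le2(n_t-1)$ whenever $n_t\ge2$, at most $N/2$ entries are active afterwards.

By Lemma 2 and Step 2, a hard ad loses at most 137, even if we count only its copies in heads. By Lemma 3(b), Step 2 and Lemma 4, a soft ad loses at most $152+1$. ∎

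**Lemma 6.** *Suppose that every ad may use every slot. Given a fractional schedule with counts $a_i$ and with $N\ge2$ active entries, one can compute in polynomial time a schedule that shows each ad $i$ at least $a_i-153\log N$ times.*

*Proof.* Run Algorithm 2 as long as there are at least 16 active entries. By Lemma 5, it runs at most $\max\{0,\log N-3\}$ times. At most seven active slots then remain. Keep an arbitrary entry in each of them, with weight 1, which decreases each count by at most 7. The total decrease is at most $153\log N$.

Each execution multiplies the common denominator of the weights by at most the absolute determinant of a 0/1 matrix of order $O(N)$. Hence all numbers have polynomial length, and the running time is polynomial. ∎

## 4 A polylogarithmic shortfall with release dates and deadlines

Algorithm 2 moves tails between slots, so it may violate release dates and deadlines. To avoid this, we cut the windows into standard sets of slots and divide the space of each slot among the standard sets that contain it. Each standard set can then be rounded on its own.

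Formally, a *decomposition* consists of:

- a family $\mathcal T$ of nonempty sets of slots;
- for each ad $i$, a subfamily $\mathcal T_i\subseteq\mathcal T$ that partitions $W_i$;
- positive integers $q_T$, for $T\in\mathcal T$, such that
$$\sum_{T\in\mathcal T:\ t\in T}\frac1{q_T}<\frac14\qquad\text{for every slot } t. \tag{1}$$

Given a decomposition, define
$$\Lambda_i=\sum_{T\in\mathcal T_i}(q_T+154)\log(2|T|).$$

**Lemma 7.** *Decompositions with the following bounds can be computed in polynomial time.*

*(a) If every ad may use every slot, $\Lambda_i=159\log(2K)$.*

*(b) If the windows are intervals, $\Lambda_i=O(\log^3(2K))$.*

*(c) If the windows are intervals, $\Lambda_i=O(\lambda_i^3\log^2\lambda_i)$, where $\lambda_i=2+\log|W_i|$.*

*Proof.* For (a), use the single set $T=\{1,\dots,K\}$ with $q_T=5$.

For (b) and (c), let $\mathcal T$ consist of the dyadic intervals $\{k2^l+1,\dots,(k+1)2^l\}$ contained in $\{1,\dots,K\}$. A slot lies in at most one interval of each length. Let $\mathcal T_i$ consist of the maximal dyadic intervals contained in $W_i$. There are at most two of each length $2^l\le|W_i|$.

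For (b), take $q_T=5(\lfloor\log K\rfloor+1)$. For (c), take $q_T=\lceil5(l+2)\log^2(l+2)\rceil$ when $|T|=2^l$. Then (1) holds because $\sum_{k\ge2}1/(k\log^2k)\le1/2+\ln2<5/4$. Summing over $l\le\log|W_i|$ gives the bounds. ∎

Fix a decomposition for the rest of this section.

### 4.1 Choosing one of two patterns

Consider a collection of *cells*, each located in a slot. Each cell has two *options*, and each option has a rational *gain*. For $T\in\mathcal T$, let $m_T\ge1$ be the number of cells located in slots of $T$. Suppose that a linear order on their $2m_T$ options is given for each $T$. Put
$$D_T=q_T(\lfloor\log m_T\rfloor+1).$$
The next proof follows Bohus [4], with a separate block length for each order.

**Lemma 8.** *One can select one option from each cell, in polynomial time, so that the following hold.*

*(a) The selected options have at least half of the total gain.*

*(b) For every $T\in\mathcal T$ and every $p\le2m_T$, at least $p/2-D_T$ of the first $p$ options in the order of $T$ are selected.*

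*Proof.* Start with weight $1/2$ on every option. We keep all weights in $[0,1]$, with sum 1 in each cell. A cell is *undecided* if its weights are fractional. The weights of a decided cell never change.

Let $f_T$ be the current number of options with fractional weight in the order of $T$. To *rebuild* $T$, list these options in order and cut the list into consecutive *blocks* of exactly $q_T$ options, followed by a remainder of fewer than $q_T$ options. We rebuild $T$ at the start, and again whenever $f_T$ drops to at most half of its value at the previous rebuild. Hence $T$ has at most $2f_T/q_T$ blocks before each step.

Suppose that $U>0$ cells are undecided. By (1), the total number of blocks is at most
$$\sum_{T}\frac{2f_T}{q_T}<2\cdot2U\cdot\frac14=U .$$
There is one degree of freedom per undecided cell. So there is a nonzero direction in which the weights can move while the total weight of every block stays fixed. Choose its sign so that the weighted gain does not decrease, and move until another cell becomes decided. Repeating this step decides all cells and proves (a). The directions can be taken as integer vectors of polynomial encoding length, so the running time is polynomial.

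For (b), fix a prefix of the order of $T$, and consider the period that follows one rebuild of $T$ and lasts until the next. The prefix consists of options that were already integral at the rebuild, some whole blocks, and fewer than $q_T$ other options. Thus its weight changes by less than $q_T$ during the period.

The number $f_T$ is even and starts at $2m_T$. So at most $\lfloor\log m_T\rfloor+1$ periods begin with $f_T>0$. Since the prefix initially has weight $p/2$, (b) follows. ∎

### 4.2 Halving a plan

Algorithm 3 turns a $2^{j+1}$-plan into a $2^j$-plan. It receives a set $E$ of ads whose individual counts must be protected. In this section $E$ will contain all ads; other choices are used in Section 5. Let $E_T=\{i\in E:T\in\mathcal T_i\}$.

> **Algorithm 3** (Halve).
>
> 1. Pair the $2^{j+1}$ entries of each slot arbitrarily. Each pair is a cell, and its two patterns are its options. Thus $m_T=2^j|T|$.
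> 2. Give option $P$ the gain $\sum_{i\in P\setminus E}v_i$. For each $T$, order the options located in $T$ by non-increasing $s(P\cap E_T)$. Select options by Lemma 8.
> 3. For each $T\in\mathcal T$, do the following.
>    - Let $Z_1,\dots,Z_{2m_T}$ be the sets $P\cap E_T$ in the order of $T$, and let $Z_p=\emptyset$ for $p>2m_T$. Let $p_1<\dots<p_{m_T}$ be the positions of the selected options.
>    - Form an instance whose ads are $E_T$ and whose slots are the cells located in $T$. Every ad may use every cell. The cell of the option in position $p_k$ has size $s(Z_{p_k})$.
>    - Give this cell the entries $Z_{2k+2D_T}$ and $Z_{2k+2D_T+1}$, each of weight $1/2$. Round the resulting fractional schedule by Lemma 6.
> 4. For each cell, with slot $t$ and selected option $P$, output an entry of weight $2^{-j}$. Its pattern is the union of $P\setminus E$ and the sets that the cell received in Step 3 for all $T\ni t$.

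For the ads of $E$, the selected option determines only how much space each set $T$ receives in the cell. Lemma 6 decides which ads fill that space.

**Lemma 9.** *Algorithm 3 runs in polynomial time and returns a $2^j$-plan.*

*Proof.* We first check that the entries in Step 3 fit. If $2k+2D_T>2m_T$, both are empty. Otherwise, by Lemma 8(b), at least $k$ of the first $2k+2D_T$ options are selected. So $p_k\le2k+2D_T$, and both entries have size at most $s(Z_{p_k})$. Hence Lemma 6 applies.

Now consider a cell with slot $t$ and selected option $P$. Each ad $i\in P\cap E$ has $t\in W_i$, so it belongs to $E_T$ for exactly one $T\ni t$. The output pattern therefore has size at most
$$s(P\setminus E)+\sum_{T\ni t}s(P\cap E_T)=s(P)\le L_t .$$
An ad $i$ received from the instance of $T$ satisfies $t\in T\subseteq W_i$, so its window is respected. The running time follows from Lemmas 6 and 8. ∎

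**Lemma 10.** *Let $a$ and $a'$ be the counts before and after Algorithm 3. Then:*

*(a) $a_i'\ge a_i-(j+1)2^{-j}\Lambda_i$ for every $i\in E$;*

*(b) $a_i'\le2a_i$ for every $i\notin E$, and $\sum_{i\notin E}v_ia_i'\ge\sum_{i\notin E}v_ia_i$.*

*Proof.* (a) Let $n_{i,T}$ be the number of options located in $T$ that contain $i$. Then $\sum_{T\in\mathcal T_i}n_{i,T}=2^{j+1}a_i$.

Fix $T\in\mathcal T_i$. The fractional schedule of Step 3 uses each of $Z_1,\dots,Z_{2m_T}$ once, except for those with index at most $2D_T+1$. So the count of $i$ in it is at least $n_{i,T}/2-D_T-1/2$. Lemma 6 loses at most $153\log(2m_T)$ more. The total loss in $T$ is at most
$$(q_T+154)\log(2m_T)=(q_T+154)\bigl(j+\log(2|T|)\bigr)\le(j+1)(q_T+154)\log(2|T|).$$
The sets in $\mathcal T_i$ are disjoint. Hence $i$ belongs to at least $2^ja_i-(j+1)\Lambda_i$ output patterns, each of weight $2^{-j}$.

(b) An ad outside $E$ appears exactly in the cells whose selected options contain it, and the weight of each entry is doubled. This gives the first claim. The second is Lemma 8(a). ∎

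### 4.3 The complete algorithm

> **Algorithm 4** (Serve).
>
> 1. Set all values to 1 and compute a $2^b$-plan by Lemma 1.
> 2. For $j=b-1,\dots,0$, run Halve with $E=\{1,\dots,n\}$.
> 3. Delete the copies in excess of the frequencies and return the schedule.

**Theorem 1.** *Suppose that a complete fractional schedule exists. Given a decomposition, Algorithm 4 computes in polynomial time a schedule in which each ad $i$ has shortfall at most $4\Lambda_i+1$. In particular, each of the following bounds can be achieved:*

*(a) $636\log(2K)+1$, if every ad may use every slot;*

*(b) $O(\log^3(2K))$, for arbitrary release dates and deadlines;*

*(c) $O(\lambda_i^3\log^2\lambda_i)$ with $\lambda_i=2+\log(d_i-r_i+1)$, for arbitrary release dates and deadlines.*

*Proof.* With unit values, $\mathrm{LP}=\sum_iw_i$. By Lemma 1, the initial plan has $a_i\ge w_i-1$ for every $i$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$, Lemma 10(a) shows that Step 2 decreases the count of $i$ by at most $4\Lambda_i$.

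By Lemma 9 the result is a schedule. All plans have polynomial size, so the running time is polynomial. The three cases follow from Lemma 7. ∎

The theorem also covers slots arranged in a grid of fixed dimension $\delta$, such as time and audience age, when each $W_i$ is a box. Use products of dyadic intervals. Each slot lies in $O(\log^\delta K)$ of them, and each box is partitioned into $O(\log^\delta K)$ of them. Taking $q_T=O(\log^\delta K)$ gives shortfall $O(\log^{2\delta+1}K)$.

Case (a) has the following geometric form.

**Corollary 1.** *Let $s\in\mathbb R_{>0}^n$ and $L\ge0$, and let $y$ be a point in the convex hull of $X=\{z\in\{0,1\}^n: s\cdot z\le L\}$. For every $k\ge1$, there are $z^1,\dots,z^k\in X$ such that*
$$\Bigl\|\,y-\frac1k\sum_{t=1}^kz^t\Bigr\|_\infty\le\frac{636\log(2k)+1}{k}.$$

*Proof.* Take $k$ slots of size $L$, and give each the same distribution on $X$ with mean $y$. Round the probabilities down to multiples of $2^{-b}$ and give the remaining weight to the empty set. For large $b$, this is a $2^b$-plan with $a_i\ge ky_i-1$.

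Step 2 of Algorithm 4, with the decomposition of Lemma 7(a), gives a schedule with at least $ky_i-1-636\log(2k)$ copies of each $i$. Delete the copies in excess of $\lceil ky_i\rceil$. ∎

A coordinate equal to $1/(2k)$ shows that error $1/(2k)$ can be necessary.

For general downward-closed families, no bound independent of $n$ tends to zero. Take the $k$-subsets of $\{1,\dots,2k\}$ as ground elements, and let the maximal members be $\{S:t\in S\}$ for $t=1,\dots,2k$. Their average is $1/2$ in every coordinate, but any $k$ members miss some element entirely.

## 5 An approximation algorithm for payment per copy

We now drop the assumption that all ads can be served. A schedule with $c_i$ copies of ad $i$ earns $\sum_iv_i\min\{c_i,w_i\}$, and the goal is to maximize this value. The optimum is at most $\mathrm{LP}$, and it is at least the optimum of MAXSPACE-RDV on the same instance.

An additive loss per ad is not enough here. The fractional schedule may draw most of its value from ads with small counts. Algorithm 5 therefore protects only the ads that have more than half of their frequency. For the other ads, it preserves the total value.

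> **Algorithm 5** (Earn).
>
> 1. Remove every ad that fits in no slot of its window. Compute a $2^b$-plan by Lemma 1.
> 2. For $j=b-1,\dots,0$, let $a$ be the current counts, and run Halve with $E=\{i:a_i>w_i/2\}$.
> 3. Delete the copies in excess of the frequencies and return the schedule.

**Theorem 2.** *Given a decomposition, let $\rho=\max_i\Lambda_i/w_i$. Algorithm 5 computes in polynomial time a schedule of value at least $(1-9\rho)\mathrm{LP}$. In particular, with payment per copy, it is a $(1-O(\log^3(2K))/w_{\min})$-approximation for arbitrary release dates and deadlines. If every ad may use every slot, it is a $(1-O(\log(2K))/w_{\min})$-approximation.*

*Proof.* Feasibility and the running time follow as in Theorem 1.

After the removal in Step 1, one copy of any ad can be shown, so $v_{\max}\le\mathrm{LP}$. Moreover, $1/K\le\rho$. Hence the initial plan has value at least $(1-\rho)\mathrm{LP}$.

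Consider iteration $j$. For $i\notin E$, Lemma 10(b) gives $a_i'\le2a_i\le w_i$. So all copies of these ads are paid, both before and after the iteration. By the same lemma, their total value does not decrease.

For $i\in E$, we have $\Lambda_i\le\rho w_i\le2\rho\min\{a_i,w_i\}$. By Lemma 10(a), the value of the ads in $E$ decreases by at most
$$(j+1)2^{-j}\sum_{i\in E}v_i\Lambda_i\le2\rho\,(j+1)2^{-j}\,\mathrm{LP}.$$
These losses sum to at most $8\rho\,\mathrm{LP}$. The two special cases follow from Lemma 7. ∎

## 6 A lower bound for arbitrary sets of slots

The *discrepancy* of sets $S_1,\dots,S_m\subseteq\{1,\dots,N\}$ is the minimum of $\max_j|\sum_{t\in S_j}\chi(t)|$ over all colorings $\chi:\{1,\dots,N\}\to\{-1,1\}$. Charikar, Newman and Nikolov [6] proved that, for some constant $\gamma>0$ and $m=O(N)$, it is NP-hard to distinguish discrepancy 0 from discrepancy at least $\gamma\sqrt N$.

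**Theorem 3.** *Suppose that the sets $W_i$ may be arbitrary. For some constant $c>0$, it is NP-hard to distinguish instances with a complete schedule from instances in which every schedule gives some ad a shortfall greater than $c\sqrt K$. This holds with equal slot sizes, two ad sizes and $n=O(K)$.*

*Proof.* Take a set system as above. We may assume that every $S_j$ is nonempty and has even size, since a set of odd size excludes discrepancy 0.

Create $K=2N$ slots of size 1. One large ad has size 1 and frequency $N$, and it may use every slot. For each $j$, create two small ads of size $1/(2m)$. The first may use the slots in $S_j$ and has frequency $|S_j|/2$. The second may use the slots in $\{1,\dots,2N\}\setminus S_j$ and has frequency $N-|S_j|/2$.

Suppose that $\chi$ has discrepancy 0, and let
$$Y=\{t:\chi(t)=1\}\cup\{N+t:\chi(t)=-1\}.$$
Then $|Y|=N$ and $|Y\cap S_j|=|S_j|/2$ for all $j$. Show the large ad outside $Y$, and show each small ad in all its allowed slots in $Y$. This schedule is complete.

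Conversely, consider a schedule in which every shortfall is at most $\Delta$. Let $Y$ be the set of slots without the large ad. Small ads can appear only in $Y$, so
$$|Y|\le N+\Delta,\qquad|Y\cap S_j|\ge\frac{|S_j|}2-\Delta,\qquad|Y\setminus S_j|\ge N-\frac{|S_j|}2-\Delta .$$
The first and third inequalities give $|Y\cap S_j|\le|S_j|/2+2\Delta$. Coloring $\{1,\dots,N\}$ by membership in $Y$ thus gives discrepancy at most $4\Delta$. The theorem follows with $c=\gamma/6$. ∎

So, for arbitrary sets of slots, the bound $O(\sqrt{K\log n})$ of independent sampling is nearly the best one can hope for. For time intervals, Theorem 1 is exponentially better.

## 7 Final remarks

We showed that the configuration linear program describes which frequencies can be delivered, up to a polylogarithmic number of copies per ad. This holds for any number of slots, with exact sizes, release dates and deadlines. We did not try to optimize the constants.

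The main open question is whether a constant shortfall is always possible. We have no superconstant lower bound for interval windows. The unbounded additive gaps recently found for Bin Packing [11, 22] do not directly give one, because an ad of frequency 1 has shortfall at most 1. A constant bound for a common window would remove the logarithm from Corollary 1. It would also be useful to bound the shortfall of an ad by a polylogarithmic function of its frequency alone.

Our results do not settle the choice of ads under all-or-nothing payment. They show that, if the shortfall of Theorem 1 is tolerated, it is enough to choose a set of ads that has a complete fractional schedule.
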